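# The Number of Hypothesis Pieces as a Resource for Learning Convex Piecewise Linear Functions with Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact learning of a maximum of $k$ affine functions on $\mathbf R^d$, with $\beta$-bit integer coefficients, from equivalence queries whose counterexamples carry the true function value. Goldberg and Kwek showed that $O((k(d+1))^{d+1})$ improper queries suffice, and left open what happens with proper queries.

We show that if hypotheses may have only $k$ pieces, the optimal number of queries is $\beta\,k^{d^2/2\pm O(d)}$. Here $d\ge 11$ is fixed, $k$ is large, and $\beta\ge c_0d^2\log k$ for an absolute constant $c_0$. The lower bound holds for randomized learners, even with $k^{1/d}$ extra pieces. The upper bound counts queries and not time. The same construction shows that the largest minimal sample that no convex $k$-piece function fits has $k^{d^2/2\pm O(d)}$ points.

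## 1 Introduction

### 1.1 The Main Result

Let $\mathcal A$ be the set of affine functions on $\mathbf R^d$ whose coefficients are integers of absolute value at most $2^\beta$. Let $\mathcal{CPLF}(k,d,\beta)$ be the class of maxima of at most $k$ members of $\mathcal A$. The affine functions in a maximum are its *pieces*. Throughout, $k\ge2$, $\beta$ is a positive integer, and logarithms are binary unless marked.

An equivalence query presents a hypothesis $h$. If $h$ equals the target $f$, the learner has succeeded. Otherwise an adversarial oracle returns a pair $(x,f(x))$ with $h(x)\neq f(x)$. We call the query *proper* if $h\in\mathcal{CPLF}(k,d,\beta)$.

For fixed $d\ge11$, $k\ge d^2$ and $\beta\ge c_0d^2\log k$, we prove that the optimal number of proper queries lies between

$$\Omega\!\left(\beta\,k^{(d-6)(d-10)/2}\right)\qquad\text{and}\qquad O\!\left(\beta\,k^{d(\lfloor d/2\rfloor+1)}\right)$$

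(Theorems 6 and 9). Thus polynomially many proper queries suffice in each fixed dimension, but the exponent is quadratic in $d$, with leading coefficient exactly $1/2$. The lower bound is unconditional and allows hypotheses with arbitrary real coefficients.

The exponent is a product of two factors. First, we place the leaves of a tree of depth $d-O(1)$ so that the pieces allotted to the tree can pass through all leaves but one. The missed leaf can be any of $k^{d-O(1)}$ leaves. Second, we fit $d/2-O(1)$ such trees into the *same* $d$ coordinates, so that one further piece can pass through any choice of one leaf per tree. A proper learner has to commit to such a choice, and the oracle refutes the choices one at a time.

### 1.2 Previous Work

#### 1.2.1 Convex Piecewise Linear Functions

Goldberg and Kwek [GK00, Theorem 13] learn this class in fixed dimension with $O((k(d+1))^{d+1})$ equivalence queries, using hypotheses that need not be convex. They end by describing an obstacle to a proper version: a piece that is too high may have to be lowered many times before it can be discarded. We know of no later bound for this problem.

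Theorem 6 shows that, for every $d\ge13$, their bound cannot be attained with $k$-piece hypotheses, even after multiplying it by $\beta$. Their question can also be read as allowing convex hypotheses with any number of pieces. Theorem 11 determines the query complexity under that reading for fixed $d\ge4$.

#### 1.2.2 Proper Equivalence Queries in General

Angluin introduced equivalence queries [Ang88] and the basic method for proving lower bounds on them [Ang90]. For Boolean classes, the proper query complexity is governed by the strong consistency dimension $H$, also called the dual Helly number [BCGS02]. Hanneke, Livni and Moran [HLM21] prove an upper bound $O(\Lambda H\log H)$, where $\Lambda$ is the Littlestone dimension.

These results leave $H$ to be determined for each class. Its analogue here is the largest size of a minimal sample that no convex $k$-piece function fits. Without convexity, a standard dimension count applies: a minimal subset of $\mathbf R^{d+1}$ that $k$ hyperplanes cannot cover has at most $\binom{k+d+1}{d+1}$ points. Indeed, each point has a polynomial of degree at most $k$ that vanishes on all the other points and not on it. Theorem 10 shows that convexity raises the exponent to $d^2/2\pm O(d)$.

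#### 1.2.3 Sources of the Techniques

Our trees are in the spirit of deformed products [AZ99], and the way we combine them resembles constructions of Minkowski sums with many vertices [FW07]. Treating counterexamples as cutting planes is due to Maass and Turán [MT94]. Integer centerpoints appear in [BO17], and the induction over flats in Lemma 7 is of the kind used in [LM05].

### 1.3 The Size of the Hypothesis

The large exponent is caused by the limit on the number of pieces. In fixed dimension our bounds compare as follows. All of them count queries only; Appendix A treats running time.

| Hypotheses | Queries | Conditions |
|---|---|---|
| arbitrary functions | $O(kd\log k)$ | any $d$; real coefficients allowed |
| convex, any number of pieces | $\Theta(k\beta)$ | $d\ge4$, $\beta\ge2\log k$; deterministic learners |
| convex, $k+s$ pieces, $0\le s\le k^{1/d}$ | $\beta k^{d^2/2\pm O(d)}$ | $d\ge11$, $k$ large, $\beta\ge c_0d^2\log k$ |

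The first row follows from weighted majority voting [LW94] with voters that split, as in [AL99].

**Observation 1** *A maximum of $k$ real affine functions on $\mathbf R^d$ can be learned with at most $1+k(d+1)\log_{4/3}(2k)$ improper equivalence queries.*

**Proof:** A *voter* is a list $(P_1,\dots,P_k)$ of sets of labeled points, each set having affinely independent instances. At $x$, it interpolates a value from each $P_j$ whose instances have $x$ in their affine hull, and predicts the largest of these values. It abstains if there is none. Start with one voter of weight 1 whose sets are empty. Let $h(x)$ be the value predicted by more than half of the weight, or 0 if there is no such value.

After a counterexample $(x,y)$, replace each voter that did not predict $y$ by its children. A child adds $(x,y)$ to one set whose affine hull misses $x$, and receives $1/(2k)$ of its parent's weight. The total weight falls by at least a quarter.

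Call a voter *truthful* if each $P_j$ lies on the graph of the $j$th target piece. If a truthful voter fails at $x$, then $x$ is outside the hull belonging to a piece active at $x$, so the voter has a truthful child. Hence a voter of weight at least $(2k)^{-k(d+1)}$ always remains. □

## 2 Lemmas for the Lower Bound

We first translate covering problems into learning problems. A *system* is a pair $(W,C)$ of finite nonempty subsets of $\mathbf Z^d$ such that $\langle w,c\rangle\ge0$ for all $w\in W$ and $c\in C$, and each $w\in W$ has positive product with some $c\in C$. A nonzero $v\in\mathrm{cone}(W)$ *covers* $c$ if $\langle v,c\rangle=0$. We will use the following fact repeatedly.

$(*)$ If $v=\sum_w\lambda_ww$ covers $c$, with all $\lambda_w\ge0$, then every $w$ with $\lambda_w>0$ covers $c$.

For $U\subseteq W$ define

$$f_U(x)=\max\Big(0,\ \max_{w\in U}\,(1-\langle w,x\rangle)\Big),\qquad R(W)=\{x:\langle w,x\rangle\ge1\text{ for all }w\in W\}.$$

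The point $x_0=2\sum_{c\in C}c$ is interior to $R(W)$. A function is *admissible for $W$* if it equals 1 on $C\cup\{0\}$ and 0 on $R(W)$. If $U$ covers $C$, then $f_U$ is admissible. The *direction* of a piece $b(x)=b(0)-\langle v,x\rangle$ is $v$.

**Lemma 2** *Let $h$ be a maximum of at most $K$ real affine functions that is admissible for $W$. Then the direction of every piece lies in $\mathrm{cone}(W)$, and some set of at most $K-1$ nonzero directions of pieces covers $C$.*

**Proof:** Suppose a piece $b$ has direction $v\notin\mathrm{cone}(W)$. Farkas' lemma gives $y$ with $\langle v,y\rangle<0$ and $\langle w,y\rangle\ge0$ for all $w\in W$. For large $\lambda$, the point $x_0+\lambda y$ lies in $R(W)$ and $b$ is positive there. This contradicts admissibility.

A piece active at $x_0$ is zero at $x_0$ and nonpositive nearby, so it is identically zero. Each $c\in C$ has one of the other pieces active at it, and for this piece $b(0)-\langle v,c\rangle=1$. Since $b(0)\le1$ and $\langle v,c\rangle\ge0$, we get $\langle v,c\rangle=0$. Also $v\ne0$, because $b(c)=1$ and $b(x_0)\le0$. □

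A function on a finite set *exposes* a subset if it is zero on the subset and positive elsewhere. The next lemma realizes a tree with one coordinate per level. We write $[M]=\{1,\dots,M\}$.

**Lemma 3** *For $M\ge2$ and $e\ge1$ there are functions $z_0,\dots,z_e:[M]^e\to[0,M+1]$, with rational values of common denominator $(8M^2)^e$, having the following property. For every prefix $(a_1,\dots,a_t)$ with $1\le t\le e$, some linear combination of $1,z_0,\dots,z_e$ exposes the set of strings with that prefix.*

**Proof:** Put $\eta=1/(8M^2)$ and $i_0=a_0=0$. On the string $(i_1,\dots,i_e)$ define

$$z_e=i_e,\qquad z_{\ell-1}=i_{\ell-1}+\eta\,(2i_\ell z_\ell-i_\ell^2)\quad(\ell=e,\dots,1).$$

If $i_\ell\le z_\ell\le i_\ell+1/4$, then $0\le 2i_\ell z_\ell-i_\ell^2\le2M^2$. By downward induction, $i_\ell\le z_\ell\le i_\ell+1/4$ for all $\ell$. For $1\le\ell\le t$ let

$$\chi_\ell=(z_{\ell-1}-a_{\ell-1})/\eta-2a_\ell z_\ell+a_\ell^2 .$$

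On strings with $i_{\ell-1}=a_{\ell-1}$, this equals $(z_\ell-a_\ell)^2-(z_\ell-i_\ell)^2$. That quantity is 0 if $i_\ell=a_\ell$, and at least $9/16-1/16$ otherwise.

So $\varphi_1=\chi_1$ exposes the strings that begin with $a_1$. If $\varphi_{\ell-1}$ exposes those that begin with $(a_1,\dots,a_{\ell-1})$, then for large $\lambda$ the function $\varphi_\ell=\chi_\ell+\lambda\varphi_{\ell-1}$ exposes those that begin with $(a_1,\dots,a_\ell)$. □

Giving each of $r$ trees its own coordinates would cost about $re$ dimensions and yield only a linear exponent. Instead, each tree will own two coordinates and borrow those of the other trees at a very small scale.

**Lemma 4** *Let $r\ge3$, $e=2r-4$ and $M\ge2$. There are points $p(j,i)\in\mathbf Z^{2r+1}$, indexed by $(j,i)\in[r]\times[M]^e$, such that each of the following index sets $X$ is exposed by $\langle w_X,p(\cdot)\rangle$ for some integer vector $w_X$ with entries of $O(r^2\log M)$ bits:*

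1. *the empty set;*
2. *the pairs $(j,i)$ with a given $j$ and a given nonempty prefix of $i$;*
3. *any set $\{(1,i^1),\dots,(r,i^r)\}$.*

**Proof:** We first construct rational points and real linear forms. Let $L=M^e$, fix a bijection $\tau:[M]^e\to[L]$, and put $\varepsilon=1/(32(e+1)(M+1)L^2)$. Name the coordinates $\alpha_1,\dots,\alpha_r,\gamma_1,\dots,\gamma_r,\omega$. The point $p(j,i)$, said to be of *class* $j$, has

$$\alpha_j=1,\qquad\gamma_j=\tau(i),\qquad\omega=\tau(i)^2 .$$

The other $2r-2=e+2$ coordinates are *spare* for class $j$. Set aside one spare $\alpha$-coordinate, and write $\varepsilon z_0(i),\dots,\varepsilon z_e(i)$ in the rest, in an order independent of $i$. Choose the remaining entry so that the spare $\alpha$-coordinates sum to zero. The absolute values of the spare entries then sum to at most $2(e+1)(M+1)\varepsilon=1/(16L^2)$.

*Type 1.* The form $\sum_j\alpha_j$ equals 1 at every point.

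*Type 2.* The form $\sum_{j'\ne j}\alpha_{j'}$ equals $1-\alpha_j$ at every point, so it exposes class $j$. On that class, each of $1,z_0,\dots,z_e$ is a multiple of a coordinate. Take the combination from Lemma 3 and add a large multiple of the form that exposes the class.

*Type 3.* Put $\tau_j=\tau(i^j)$ and

$$\psi=\omega+\sum_{j=1}^r(\tau_j^2\alpha_j-2\tau_j\gamma_j).$$

All coefficients are at most $2L^2$ in absolute value, so $\psi(p(j,i))$ is within $1/8$ of $(\tau(i)-\tau_j)^2$. Let $B$ be the $r\times r$ matrix whose $j$th row lists the $\alpha$-coordinates of $p(j,i^j)$. In the maximum row sum norm, $\|B-I\|\le1/2$, and hence $\|B^{-1}\|\le2$. So there are numbers $\delta_j$ with $|\delta_j|\le1/4$ such that $\psi+\sum_j\delta_j\alpha_j$ vanishes at the $r$ chosen points. Every point has $\sum_j|\alpha_j|\le3/2$, so at all other points this form is at least $1-1/8-3/8>0$.

Finally, multiply all points by $(8M^2)^e/\varepsilon$. Their entries become integers of absolute value $M^{O(r)}$. For each $X$, the constraints "$\langle w,p\rangle=0$ on $X$ and $\langle w,p\rangle\ge1$ off $X$" define a nonempty polyhedron. A minimal face of it is the solution set of at most $2r+1$ of these constraints, taken as equations. Applying Cramer's rule and clearing the denominator gives an integer solution with entries at most $(2r+1)!\,M^{O(r^2)}=M^{O(r^2)}$. □

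We now define the hard system. Let $d\ge11$, $s\ge0$ and $k\ge(s+1)d^2$, where $s$ is the number of extra pieces granted to the learner. Put

$$r=\Big\lfloor\frac{d-5}2\Big\rfloor,\quad e=2r-4,\quad J=s+1,\quad m=1+\Big\lfloor\frac{k-1-J}{Jre}\Big\rfloor,\quad M=Jm .$$

Since $6\le re\le d^2/2$ and $k-1-J\ge k/2$, we have $m>k/(Jd^2)\ge1$ and $2\le M\le k$.

**Trees and tuples.** Apply Lemma 4. The *leaves* are the pairs $(j,i)$ with $i_1\in[Jm]$ and $i_2,\dots,i_e\in[m]$. For $g\in[J]$, the leaves of class $j$ with $\lceil i_1/m\rceil=g$ form the *tree* $(j,g)$, a complete $m$-ary tree of depth $e$. A *node* of depth $t$ is the set of $m^{e-t}$ leaves of a tree that share a prefix of length $t$. The trees $(1,g),\dots,(r,g)$ form *group* $g$. A *tuple* consists of one leaf from each tree of a group. Each group has $N=m^{re}$ tuples.

**Slots.** The integers $\sigma\in[k-1-J]$ are called *slots*. Assign $m-1$ slots to each pair consisting of a tree and a depth $t\in[e]$, using no slot twice. Any slots left over are *idle*.

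**Vectors.** We work in $\mathbf Z^{2r+1}\times\mathbf Z^3\times\mathbf Z$, with a zero coordinate appended if $d$ is even. The set $C$ contains

- $(p(j,i);\,0,0,0;\,0)$ for each leaf $(j,i)$;
- $(0;\,\sigma^2,-2\sigma,1;\,0)$ for each slot $\sigma$.

We identify leaves and slots with these vectors. The set $W$ contains

- the *vectors of slot $\sigma$*, namely $(w_X;\,1,\sigma,\sigma^2;\,0)$, where $X$ is any node of the tree and depth assigned to $\sigma$, or $X=\emptyset$ if $\sigma$ is idle;
- the *vectors of tuple $T$*, namely $(w_T;\,1,0,0;\,\theta)$ for integers $0\le\theta<2^\beta$.

The product of a vector of slot $\sigma$ with the slot $\sigma'$ is $(\sigma-\sigma')^2$. So such a vector covers exactly $\sigma$ and the leaves in $X$. A vector of tuple $T$ covers exactly the leaves in $T$. Thus $(W,C)$ is a system. For a suitable absolute constant $c_0$, all entries of vectors in $W$ have absolute value at most $2^\beta$ whenever $\beta\ge c_0d^2\log k$.

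**Lemma 5** *(1) Any choice of one tuple vector from each group extends, by slot vectors, to a set $U\subseteq W$ of $k-1$ vectors that covers $C$.*

*(2) Let $W'\subseteq W$. If at most $k-1+s$ nonzero vectors of $\mathrm{cone}(W')$ cover $C$, then one of them is a nonnegative combination of members of $W'$ that all belong to a single tuple.*

**Proof:** (1) The chosen tuples cover one leaf in each tree. For each depth $t$, use the $m-1$ slots of that tree and depth to cover the siblings of this leaf's ancestor at depth $t$. Add the vectors of the idle slots.

(2) Fix a representation of each given vector as a nonnegative combination of $W'$. For each slot, pick a given vector that covers it. By $(*)$, the representation of this vector uses only vectors of that slot. So the $k-1-J$ picked vectors are distinct. Again by $(*)$, the leaves covered by each lie in a single node of its slot's tree and depth, and there are no such leaves if the slot is idle. In each tree, the picked vectors therefore cover at most

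$$\sum_{t=1}^e(m-1)m^{e-t}=m^e-1$$

leaves. So every tree has a leaf that must be covered by one of the remaining vectors.

At most $J+s=2J-1$ vectors remain, and by $(*)$ each covers leaves of at most one group. Hence some group is served by exactly one remaining vector $v$. Then $v$ covers a leaf in each of the $r$ trees of that group, and these leaves form a tuple $T$. The only members of $W$ that cover all of $T$ are the vectors of $T$. The claim follows from $(*)$. □

## 3 The Lower Bound for Proper Equivalence Queries

**Theorem 6** *Let $d\ge11$, $r=\lfloor(d-5)/2\rfloor$, $s\ge0$, $k\ge(s+1)d^2$ and $\beta\ge c_0d^2\log k$. Consider a randomized learner whose hypotheses are maxima of at most $k+s$ real affine functions. Suppose that, for every target in $\mathcal{CPLF}(k,d,\beta)$ and every oracle, it succeeds within $q$ equivalence queries with probability at least $1/2$. Then*

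$$q\ \ge\ \frac\beta4\left(\frac{k}{(s+1)d^2}\right)^{2r(r-2)} .$$

**Proof:** For every tuple $T$, choose a uniform $\beta$-bit integer $\theta_T$. In each group, choose one uniform *true* tuple. All these choices are independent. Apply Lemma 5(1) to the vectors $(w_T;1,0,0;\theta_T)$ of the true tuples to obtain $U$. The target is $f_U\in\mathcal{CPLF}(k,d,\beta)$.

We describe a responder that never looks at which tuples are true. For each tuple $T$ it has disclosed some leading bits of $\theta_T$, initially none. Let $I_T$ be the interval of integers with those leading bits. A tuple is *opened* when all $\beta$ bits have been disclosed. Let $W'$ consist of all slot vectors, together with the vectors of unopened tuples $T$ that have $\theta\in I_T$. Given $h$, the responder takes two steps, resolving all choices by a fixed rule that depends only on $h$ and $W'$.

1. If $h$ is admissible for $W'$, Lemmas 2 and 5(2) give an unopened tuple $T$ and a piece of $h$ with direction $v=\lambda(w_T;1,0,0;\vartheta)$, where $\lambda>0$ and $\vartheta\in\mathrm{conv}(I_T)$. Disclose bits of $\theta_T$ one at a time, until $\vartheta\notin\mathrm{conv}(I_T)$ or $T$ is opened. Update $W'$.
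2. Return a point of $C\cup\{0\}\cup R(W')$ at which $h$ violates admissibility, labeled with the value that admissibility requires.

Step 2 is always possible. This is clear if step 1 did nothing. Otherwise $v$ covers $T$, so by $(*)$ any representation of $v$ must use only vectors of $T$. After the update no such representation exists. Thus $v\notin\mathrm{cone}(W')$, and $h$ is not admissible by Lemma 2.

Run the learner against this responder for $q$ queries. Conditioned on the past, the undisclosed bits are uniform. The two halves of $I_T$ have disjoint convex hulls, so each disclosed bit ends step 1 with probability at least $1/2$. Hence the expected number of disclosed bits is at most $2q$, and the expected number of opened tuples is at most $2q/\beta$.

The run is independent of which tuples are true, and each tuple is true with probability $1/N$. So a true tuple is opened with probability at most $2q/(\beta N)$.

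Until that happens we have $U\subseteq W'$. Then $f_U$ is admissible for $W'$, and every response is a correct counterexample. A legitimate oracle can therefore follow the responder until a true tuple is opened, and answer in any correct way afterwards. Against this oracle, the learner's average success probability is at most $2q/(\beta N)$. Hence $q\ge\beta N/4$, where $N=m^{2r(r-2)}$ and $m>k/((s+1)d^2)$. □

The exponent $2r(r-2)$ is at least $(d-6)(d-10)/2$, and it exceeds $d+1$ for all $d\ge13$.

The oracle does not need unusual precision. If the pieces of $h$ lie in $\mathcal A$, Cramer's rule lets us take the vector $y$ in the proof of Lemma 2 to be integral with $O(d\beta)$ bits per entry, and $\lambda=1+|b(x_0)|$ is then large enough.

## 4 Learning with Convex Hypotheses

We use two classical results. Doignon's theorem [Doi73] says that a finite family of convex sets in $\mathbf R^n$ has a common integer point if every subfamily of at most $2^n$ sets has one. The upper bound theorem [McM70] implies that, for fixed $d$, a polytope of dimension at most $d$ with at most $n$ vertices has $O(n^{\lfloor d/2\rfloor})$ faces.

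We view labeled examples as points of $\mathbf R^{d+1}$, and identify affine functions with their coefficient vectors. Put $D=2^{d+1}$. If an affine function lies on or below all points of a sample $S$, the points of $S$ on its graph form a *contact set* of $S$.

**Lemma 7** *Let $u_1,\dots,u_n$ be labeled points, and let $S_t=\{u_1,\dots,u_t\}$. Suppose that, for each $t$, some maximum $h_t$ of at most $k$ affine functions fits $S_{t-1}$ and passes strictly below $u_t$. Then $n\le4k^d$. For fixed $d$, the samples $S_0,\dots,S_n$ have $O(k^{d(\lfloor d/2\rfloor+1)})$ distinct contact sets altogether.*

**Proof:** The points are distinct. Suppose four of them lie on a line, and let $u_t$ be the last of the four in the sequence. Some piece of $h_t$ passes through the middle one of the other three, and on or below the outer two. Its graph therefore contains the whole line, including $u_t$. This is a contradiction, so a line contains at most $n_1=3$ of the points.

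Now let $F$ be a flat of dimension $j\ge2$, and let $u_t$ be the last point in it. The earlier points in $F$ lie on the graphs of the pieces of $h_t$. None of these graphs contains $u_t$, so each meets $F$ in a smaller flat. By induction, $F$ contains at most $n_j=kn_{j-1}+1$ points. Hence $n\le n_{d+1}\le4k^d$.

A nonempty contact set whose last point is $u_t$ is also a contact set of $S_t$. It is determined by a face of the cone generated by $S_t-u_t$. Modulo its lineality space, this cone is trivial or is the cone over a polytope of dimension at most $d$ with at most $n$ vertices. So each $t$ accounts for $O(n^{\lfloor d/2\rfloor})$ contact sets. □

**Lemma 8** *Let $\mathcal L$ be the set of integer points of a convex subset of $\mathbf R^{d+1}$, and suppose it is finite and nonempty. Then $\mathcal L$ has a member, called a center, such that every open or closed halfspace containing it contains at least $|\mathcal L|/D$ members of $\mathcal L$.*

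**Proof:** Any $D$ subsets of $\mathcal L$ of size greater than $(1-1/D)|\mathcal L|$ share a member. By Doignon's theorem, the convex hulls of all such subsets share an integer point $a$, and this point belongs to $\mathcal L$. If a halfspace contains fewer than $|\mathcal L|/D$ members, its complement contains one of these hulls, and hence contains $a$. □

The learner in Figure 1 stores the set $Z$ of all counterexamples, and the subset $S$ of those at which its hypothesis was too low. For $A\subseteq S$, let $\mathcal L(A)$ be the set of functions in $\mathcal A$ that pass through all points of $A$ and on or below all points of $Z$.

```
ProperLearn
1. Z ← ∅;  S ← ∅
2. repeat
3.     choose any max(b_1,...,b_k) in CPLF(k,d,β) that fits Z
4.     for j = 1,...,k
5.         A_j ← the points of S on the graph of b_j
6.         a_j ← a center of L(A_j)
7.     query h = max(a_1,...,a_k), and stop if it is correct
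8.     add the counterexample (x,y) to Z
9.     if h(x) < y then add (x,y) to S
```

Figure 1: Learning with proper equivalence queries.

Line 3 is possible because the target fits $Z$. Line 6 is possible because $b_j\in\mathcal L(A_j)$. The sets $A_j$ cover $S$, so $h$ is proper and fits $S$. The points added to $S$ therefore satisfy Lemma 7, and at most $4k^d$ counterexamples have $h(x)<y$.

If $h(x)>y$, charge the counterexample to a set $A_j$ with $a_j(x)>y$. By Lemma 8, the set $\mathcal L(A_j)$ loses at least a $1/D$ fraction of its members. For any fixed $A$, the set $\mathcal L(A)$ never grows and has at most $2^{(d+1)(\beta+2)}$ members. So $A$ is charged at most $D(d+1)(\beta+2)+1$ times. Lemma 7 bounds the number of sets that can be charged, which proves the following.

**Theorem 9** *For every fixed $d\ge1$, the class $\mathcal{CPLF}(k,d,\beta)$ can be learned deterministically with $O(\beta\,k^{d(\lfloor d/2\rfloor+1)})$ proper equivalence queries.* □

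The quadratic exponent also has a purely geometric form, with no reference to precision. Call a finite sample *unrealizable* if no maximum of $k$ real affine functions fits it. Let $H(k,d)$ be the largest size of an inclusion-minimal unrealizable sample.

**Theorem 10** *For fixed $d\ge11$, $k\ge d^2$ and $r=\lfloor(d-5)/2\rfloor$,*

$$(k/d^2)^{2r(r-2)}\ \le\ H(k,d)\ \le\ O\big(k^{d(\lfloor d/2\rfloor+1)}\big).$$

**Proof:** *Upper bound.* Let $Z$ be unrealizable, and start with $S=\emptyset$. As long as some maximum of $k$ affine functions fits $S$ and lies on or below $Z$, add to $S$ a point of $Z$ strictly above it. Lemma 7 applies to the resulting sequence.

Call a contact set $A$ of the final $S$ *blocked* if no affine function through $A$ lies on or below $Z$. By Helly's theorem, at most $d+2$ points of $Z$ suffice to block $A$. Let $Z'$ consist of $S$ and these points for every blocked set. By Lemma 7, $Z'$ has the claimed size.

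Suppose a maximum of $k$ affine functions fitted $Z'$. Its pieces would have unblocked contact sets in $S$, so each could be replaced by a piece through the same contact set that lies on or below $Z$. This contradicts the termination of the process. Hence $Z'$ is unrealizable.

*Lower bound.* Take the system of Section 2 with $s=0$. Let $W_0$ consist of the slot vectors and the vectors $v_T=(w_T;1,0,0;0)$. Let $f_T$ be the function that Lemma 5(1) gives for $v_T$.

By $(*)$ and Farkas' lemma, there is a vector $y_T$ that has negative product with $v_T$ and nonnegative product with the rest of $W_0$. Let $Y$ consist of these $N$ distinct vectors and a finite generating set of the cone $\{y:\langle w,y\rangle\ge0\text{ for all }w\in W_0\}$. Fix a simplex in $R(W_0)$ with $x_0$ in its interior. For $\lambda>0$, define a sample $Z_\lambda$ with

- label 1 on $C\cup\{0\}$;
- label 0 on $x_0$, on the vertices of the simplex, and on $x_0+\lambda y$ for $y\in Y$.

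The function $f_T$ fits all of $Z_\lambda$ except possibly the point $x_0+\lambda y_T$. So every unrealizable subsample has at least $N$ points. It remains to show that some $Z_\lambda$ is unrealizable.

Suppose that a maximum of $k$ affine functions fits $Z_\lambda$ for each $\lambda=1,2,\dots$. The simplex forces a piece active at $x_0$ to be identically zero. A piece active at $c\in C$ has direction $v\ne0$, and its values at $0$ and at $x_0+\lambda y$ give

$$\langle v,c\rangle\le0,\qquad\langle v,y\rangle\ge\langle v,c-x_0\rangle/\lambda\quad(y\in Y).$$

Normalize these directions to unit length. Pass to a subsequence on which the assignment of members of $C$ to active pieces is constant and the directions converge. The limits are at most $k-1$ unit vectors that have nonnegative product with all of $Y$. They therefore lie in $\mathrm{cone}(W_0)$ and cover $C$, and none is a positive multiple of any $v_T$. This contradicts Lemma 5(2). □

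Last, we remove the limit on the number of pieces. The dependence on $k$ becomes linear, while the factor $\beta$ remains.

**Theorem 11** *If hypotheses may be maxima of any finite number of affine functions, then $O(2^ddk\beta)$ equivalence queries suffice to learn $\mathcal{CPLF}(k,d,\beta)$. For $d\ge4$, $k\ge3$ and $\beta\ge2\log k$, every deterministic learner of this kind needs more than $(k-1)\beta$ queries.*

**Proof:** Let $\mathcal F$ be the set of targets consistent with the past counterexamples. Let $G$ be the set of labeled points fitted by more than $(1-1/D)|\mathcal F|$ of them. Query the maximum $h$ of all members of $\mathcal A$ that lie on or below $G$.

We claim that $h$ fits each $(x,y)\in G$. Consider the set $\{a\in\mathcal A:a(x)=y\}$ and the sets $\{a\in\mathcal A:a(x')\le y'\}$ for $(x',y')\in G$. Only finitely many of these are distinct, and each is the set of integer points of its convex hull. For any $D$ of them, some target in $\mathcal F$ fits all the labeled points involved, and its piece active at $x$ belongs to all $D$ sets. Doignon's theorem proves the claim.

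Every counterexample thus lies outside $G$, and removes at least a $1/D$ fraction of $\mathcal F$. The upper bound follows, since initially $\log|\mathcal F|\le k(d+1)(\beta+2)$.

For the lower bound, let $\sigma$ range over $[k-1]$ and take

$$C=\{(\sigma^2,-2\sigma,1,0)\},\qquad W'=\{(1,\sigma,\sigma^2,\theta):\theta\in I_\sigma\},$$

padded with zeros. Initially $I_\sigma=\{0,\dots,2^\beta-1\}$. If $h$ is admissible, then by Lemma 2 and $(*)$ it has, for every $\sigma$, a direction $\lambda(1,\sigma,\sigma^2,\vartheta)$ with $\lambda>0$. The adversary picks $\sigma$ with $|I_\sigma|>1$ and keeps a half of $I_\sigma$ whose convex hull misses $\vartheta$. This makes $h$ inadmissible.

The adversary answers each query with a violation of admissibility, and can do so for at least $(k-1)\beta$ queries. Choosing one surviving vector for each $\sigma$ gives a target consistent with all the answers. □

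The linear term in the exponent for proper queries remains open. So does the query complexity when the learner has $(1+\varepsilon)k$ pieces for a fixed $\varepsilon>0$.

## Appendix A: Running Time in Fixed Dimension

Line 3 of Figure 1 solves a consistency problem. Lemma 2 shows that some hard computation is unavoidable.

**Observation 12** *Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm learns $\mathcal{CPLF}(k,5,\beta)$ from proper equivalence queries in time polynomial in $k$, $\beta$ and the length of the longest counterexample.*

**Proof:** We reduce from deciding whether a graph on $[n]$ has a vertex cover of size at most $k-1$. We may assume that no vertex meets every edge. Let $W=\{(1,u,u^2,u^3,u^4):u\in[n]\}$. For each edge $\{u,u'\}$, put into $C$ the coefficient vector of the polynomial $(t-u)^2(t-u')^2$. Then $(W,C)$ is a system in which each vertex covers exactly its incident edges. Take $\beta=\lceil4\log n\rceil$.

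A hypothesis is admissible exactly when it has the required values on $C\cup\{0,x_0\}$ and each piece is nonpositive on $R(W)$. Linear programming tests this in polynomial time and, if the test fails, supplies a violating point of polynomial length. Run the learner for its time bound, answering inadmissible hypotheses with such points.

If a vertex cover $U$ of size at most $k-1$ exists, all these answers are correct for $f_U$, so an admissible hypothesis must appear. Conversely, by Lemma 2 and $(*)$, an admissible hypothesis yields such a vertex cover. □
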